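# A pathwise proof of Collet's variance and exponential estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded stationary process with trivial future tail, Collet derived the Devroye and exponential inequalities from moment conditions on an approximate coupling time. We obtain both from one deterministic inequality, proved in a few lines, after which the argument is the one used for independent variables. The variance estimate keeps its constant. The exponential estimate improves: it needs a uniform bound on the conditional first moment of the coupling time, rather than the second.

**Keywords:** concentration inequalities, coupling time, maximal inequality.

**Mathematical subject classification:** 60E15, 60G10, 60G42.

## 1 Introduction

Many statistics of a time series are not sums, and their fluctuations are hard to compute. The $L^1$ error of a kernel density estimator is a typical case. It is often easy, however, to bound the effect of moving a single observation. Concentration inequalities turn this information into estimates valid for every sample size.

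Let $(X_j)_{j\in\mathbf Z}$ be a stationary process in $\mathbf R^d$. A function $K:(\mathbf R^d)^n\to\mathbf R$ is *componentwise Lipschitz* if it is Lipschitz in each variable, uniformly in the others. Denote by $L_j=\mathrm{Lip}_j(K)$ the best constant for the $j$th variable, with $L_j=0$ for $j\notin\{1,\dots,n\}$, and put
$$\mathcal K=K(X_1,\dots,X_n),\qquad \|L\|^2=\sum_{j=1}^n \mathrm{Lip}_j(K)^2 .$$

**Definition 1.1.** *The Devroye inequality and the exponential inequality are, respectively, the bounds*
$$\mathbf{Var}(\mathcal K)\le C\|L\|^2,\qquad \mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le C_1e^{C_2\|L\|^2},$$
*with constants depending neither on $n$ nor on $K$.*

For bounded independent variables, both follow from a martingale decomposition [12], [6]. Dependent sequences were treated by Marton [11] and Rio [14], among others. Collet [5, Theorems 2.1 and 2.2] proved the two inequalities under conditions on the time $T$ after which two coupled trajectories stay close. These are the theorems we reprove.

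Collet decomposes each martingale increment according to the value of $T$. He then treats the resulting double sums by two different applications of the Schwarz inequality, one for each theorem.

The shortest earlier arguments we know use the coupling matrix of Chazottes, Collet, Külske and Redig [2], whose entries are the expected distances between coupled coordinates. See [10] and [13] for related formulations, and [1] for a recent result under a contraction hypothesis. The closest work is that of Chazottes and Redig [4] on Markov chains. They bound the variance by applying Young's inequality to a random convolution kernel. This argument is already short, but it is specific to the second moment. For higher moments and the exponential inequality they use a second one, with a weighted Schwarz inequality and two independent coupling times. It requires a moment of order $1+\epsilon$ of the coupling time. They reach the first moment in the exponential inequality under an extra monotonicity hypothesis [4, Remark 7.2].

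In these proofs one averages over the coupling first, and must then separate the Lipschitz constants from random coefficients. We separate them before averaging. If $K_q$ denotes the $q$th translate of $K$, we show that bounded sequences $y,z$ with a common future satisfy
$$|K_q(y)-K_q(z)|\le b_q\,T(y,z),\qquad\text{where}\quad \sum_q b_q^2\le \mathrm{const}\,\|L\|^2 .$$
The numbers $b_q$ do not depend on the coupling, and they play the part that the Lipschitz constants play for independent variables. No random coupling matrix or tail estimate for $T$ is needed, and one argument replaces two.

The ingredients are classical. The bound on $\sum b_q^2$ is a form of the one-sided Hardy–Littlewood inequality [8]. We prove it in full by the linearisation and $TT^*$ method, which goes back to Kolmogorov, Seliverstov and Plessner (see [16] for an exposition). Maximal functions of Lipschitz constants were used for Young towers by Gouëzel and Melbourne [7]; see also [3]. The coupling and the martingale are those of [5]. Our contribution is to apply the maximal inequality pathwise to the coupling time, which we have not seen done elsewhere.

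Section 2 contains the complete proof. Its only outside inputs are reverse martingale convergence and Hoeffding's lemma. Section 3, which the proof does not use, gives a moment inequality and two examples concerning the hypotheses.

## 2 A pathwise coupling argument

Write $x_p^q=(x_p,\dots,x_q)$ and $\mathscr F_q=\sigma(X_q^\infty)$. We call the process *mixing* if $\bigcap_q\mathscr F_q$ is trivial. The word is not defined in [5], where it serves to ensure that $\mathbf E(\mathcal K|\mathscr F_q)\to\mathbf E(\mathcal K)$ for every $K$. For a bounded process this is equivalent to our definition, by reverse martingale convergence and the density of the variables $\mathcal K$ in $L^2(\mathscr F_1)$. Example 3.3 shows that mixing in the sense of ergodic theory would not suffice.

Following [5], the approximate coupling time of two sequences is
$$T(y,z)=\inf\Big\{t\in\{1,2,\dots\}\ :\ |y_{-k}-z_{-k}|\le (k-t+1)^{-2}\ \text{ for all }k\ge t\Big\}.$$

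A *coupling* is a pair $(Y,Z)$ of copies of $X$ built in three steps, as in [5].

1. Draw a common future $Y_1^\infty=Z_1^\infty$ with the law of $X_1^\infty$.
2. Draw $Y_0$ and $Z_0$ independently from the conditional law of $X_0$ given this future.
3. Draw the two pasts from any coupling, chosen measurably, of the conditional laws of $X_{-\infty}^{-1}$ given $X_0^\infty=Y_0^\infty$ and given $X_0^\infty=Z_0^\infty$.

We set
$$\mathscr G=\sigma(Y_0,Z_0,Y_1^\infty),\qquad \tau=\mathbf E\big(T(Y,Z)\,\big|\,\mathscr G\big).$$
Thus $\tau$ is the quantity written $\mathbf E(T|Y_0,Z_0,Y_1^\infty=Z_1^\infty=X_1^\infty)$ in [5]. Finally, for $q\ge1$, let $K_q(x)=K(x_{1-q},\dots,x_{n-q})$.

**Lemma.** *Let $K$ be componentwise Lipschitz and let $A>0$. There are numbers $b_q\ge0$ with*
$$\sum_{q\ge1}b_q^2\le 8(2A+1)^2\|L\|^2 \tag{1}$$
*such that*
$$|K_q(y)-K_q(z)|\le b_q\,T(y,z) \tag{2}$$
*whenever $y$ and $z$ are bounded by $A$, $y_1^\infty=z_1^\infty$ and $T(y,z)<\infty$.*

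**Proof.** Put $a=2A$. If $T(y,z)=t$, then $|y_{-k}-z_{-k}|\le w_t(k)$, where
$$w_t(k)=\begin{cases}a,&0\le k<t,\\ \min\{a,(k-t+1)^{-2}\},&k\ge t.\end{cases}$$
Changing one coordinate at a time, we obtain (2) with
$$b_q=\max_{t\ge1}\ \frac1t\sum_{j=1}^q w_t(q-j)L_j .$$
The maximum is attained at some $t_q\le q$, because the sum is constant for $t\ge q$.

The function $w_t$ is nonincreasing. Since $\min(a,1)\le (a+3)/4$ and $\sum_{m\ge2}m^{-2}<13/20$, it satisfies
$$\sum_{k\ge0}w_t(k)\le at+\frac a4+\frac75\le ct,\qquad c=\frac75(a+1).$$

Fix $N$. Then $(b_q)_{q\le N}=W(L_j)_{j\le N}$, where $W$ is the lower triangular matrix with entries $W_{qj}=w_{t_q}(q-j)/t_q$ for $j\le q$. Each row of $W$ is nondecreasing up to the diagonal and has sum at most $c$. Hence, for $r\le q$,
$$(WW^*)_{qr}=\sum_{j\le r}W_{qj}W_{rj}\le c\,W_{qr}.$$
By symmetry, $WW^*\le c(W+W^*)$ entrywise. The Euclidean operator norm is monotone on matrices with nonnegative entries, so $\|W\|^2\le2c\|W\|$. Therefore $\|W\|^2\le4c^2\le8(a+1)^2$, and (1) follows on letting $N\to\infty$. $\square$

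The first consequence is Theorem 2.1 of [5].

**Theorem 2.1.** *Suppose that $X$ is stationary and mixing, with $|X_0|\le A$ almost surely. For every coupling with $\mathbf E(\tau^2)<\infty$ and every componentwise Lipschitz $K$,*
$$\mathbf{Var}(\mathcal K)\le 4(2A+1)^2\,\mathbf E(\tau^2)\sum_{j=1}^n\mathrm{Lip}_j(K)^2 .$$

**Proof.** Let $D_q=\mathbf E(\mathcal K|\mathscr F_q)-\mathbf E(\mathcal K|\mathscr F_{q+1})$. These variables are orthogonal. Since $\mathcal K$ is bounded and the tail is trivial, reverse martingale convergence gives
$$\mathcal K-\mathbf E(\mathcal K)=\sum_{q\ge1}D_q\qquad\text{almost surely and in }L^2. \tag{3}$$

Write $\mathbf E(\mathcal K|\mathscr F_q)=h_q(X_q^\infty)$, and put $U_q=h_q(Y_0^\infty)$ and $V_q=h_q(Z_0^\infty)$. Stationarity and step 2 of the coupling give the following fact.

$(*)$ *For almost every $x$, given $Y_1^\infty=x$, the variables $U_q$ and $V_q$ are independent and have the same law. Once centred, this is the law of $D_q$ given $X_{q+1}^\infty=x$.*

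Stationarity also gives $h_q(X_0^\infty)=\mathbf E(K_q(X)|\mathscr F_0)$. By step 3, therefore, $U_q=\mathbf E(K_q(Y)|\mathscr G)$ and $V_q=\mathbf E(K_q(Z)|\mathscr G)$. As $T$ is almost surely finite, we may average (2) to get
$$|U_q-V_q|\le b_q\,\tau . \tag{4}$$
Consequently
$$\mathbf{Var}(\mathcal K)=\sum_q\mathbf E(D_q^2)=\frac12\sum_q\mathbf E\big((U_q-V_q)^2\big)\le\frac12\,\mathbf E(\tau^2)\sum_qb_q^2 ,$$
and (1) concludes the proof. $\square$

The same inequality (4) gives the exponential estimate.

**Theorem 2.2.** *Suppose that $X$ is stationary and mixing, with $|X_0|\le A$ almost surely. For every coupling with $\|\tau\|_{L^\infty}<\infty$ and every componentwise Lipschitz $K$,*
$$\mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le\exp\Big((2A+1)^2\,\|\tau\|_{L^\infty}^2\sum_{j=1}^n\mathrm{Lip}_j(K)^2\Big).$$

Theorem 2.2 of [5] is this bound with $2\big(1+\|\mathbf E(T^2|\mathscr G)\|_{L^\infty}\big)^2$ in place of $\|\tau\|_{L^\infty}^2$. It follows from ours because $T\le T^2$.

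**Proof.** If two independent variables with the same law differ by at most $\ell$ almost surely, that law is carried by an interval of length $\ell$. Hoeffding's lemma [9] states that a centred variable $\xi$ with values in such an interval satisfies $\mathbf E(e^\xi)\le e^{\ell^2/8}$. So $(*)$ and (4) give
$$\mathbf E\big(e^{D_q}\,\big|\,\mathscr F_{q+1}\big)\le \exp\big(b_q^2\|\tau\|_{L^\infty}^2/8\big).$$
The variables $D_r$ with $r>q$ are $\mathscr F_{q+1}$-measurable. Conditioning successively on $\mathscr F_2,\dots,\mathscr F_{N+1}$, we find
$$\mathbf E\big(e^{D_1+\dots+D_N}\big)\le\exp\Big(\frac18\|\tau\|_{L^\infty}^2\sum_qb_q^2\Big).$$
The result follows from (1), (3) and Fatou's lemma. $\square$

**Remark 2.3.** For the variance alone, the triangle inequality can replace the Lemma. Moving $x_m$ by $\delta$ moves $K_q(x)$ by at most $L_{m+q}\delta$. It therefore moves the vector $(K_q(x))_{1\le q\le N}$ by at most $\|L\|\delta$ in Euclidean norm. Passing from $Y$ to $Z$ one coordinate at a time and averaging, we get
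$$\Big(\sum_{q\le N}(U_q-V_q)^2\Big)^{1/2}\le\|L\|\,\mathbf E\Big(\sum_m|Y_m-Z_m|\ \Big|\ \mathscr G\Big)\le\|L\|\,(2A\tau+2).$$
Since $\tau\ge1$, this gives $\mathbf{Var}(\mathcal K)\le2(A+1)^2\,\mathbf E(\tau^2)\|L\|^2$ under the hypotheses of Theorem 2.1. It is a pathwise version of the use of Young's inequality in [4, Theorem 5.1].

## 3 Examples and applications

Higher moments need no further work on the coupling. The next bound involves only the conditional first moment of $T$, whereas [4, Theorem 6.1] uses a conditional moment of order greater than one.

**Theorem 3.1.** *Suppose that $X$ is stationary and mixing, with $|X_0|\le A$ almost surely, and let $2\le p<\infty$. For every coupling with $\tau\in L^p$ and every componentwise Lipschitz $K$,*
$$\|\mathcal K-\mathbf E(\mathcal K)\|_{L^p}^2\le8(p-1)(2A+1)^2\,\|\tau\|_{L^p}^2\sum_{j=1}^n\mathrm{Lip}_j(K)^2 .$$

**Proof.** By $(*)$, Jensen's inequality and (4),
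$$\|D_q\|_{L^p}\le\|U_q-V_q\|_{L^p}\le b_q\|\tau\|_{L^p}.$$
Rio's inequality [15] states that every finite sequence of martingale differences $(\xi_q)$ in $L^p$, $p\ge2$, satisfies $\|\sum\xi_q\|_{L^p}^2\le(p-1)\sum\|\xi_q\|_{L^p}^2$. Apply it to $D_N,\dots,D_1$, and conclude by (1), (3) and Fatou's lemma. $\square$

Theorem 2.2 applies whenever its counterpart in [5] does. The converse fails.

**Example 3.2.** Let $\varepsilon_j$ and $R_j$, $j\in\mathbf Z$, be independent variables, with $\varepsilon_j$ uniform on $\{-1,1\}$ and $\mathbf P(R_j=2^i)=2\cdot3^{-i}$ for $i\ge1$. The process
$$X_j=(\varepsilon_j,\varepsilon_{j+R_j})$$
is bounded and stationary, and it is mixing by Kolmogorov's zero–one law.

The sequence $X_0^\infty$ determines $\varepsilon_0^\infty$ and is independent of $(\varepsilon_j,R_j)_{j<0}$. We may therefore couple the two pasts by using the same $(\varepsilon_j,R_j)_{j<0}$ for both. For $k\ge1$, we then have $Y_{-k}=Z_{-k}$ unless $R_{-k}=k$. Hence
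$$T\le1+\sum_{k\ge1}k\,\mathbf 1_{\{R_{-k}=k\}},\qquad\tau\le1+\mathbf E(R_0)=5,$$
and Theorem 2.2 yields the exponential inequality.

Now take an arbitrary coupling. With probability $1/2$, the first components of $Y_0$ and $Z_0$ differ. On this event, the $\mathscr G$-conditional means of the second components of $Y_{-k}$ and $Z_{-k}$ differ by $2\mathbf P(R_0=k)$. These components are then unequal with conditional probability at least $\mathbf P(R_0=k)$, and when they are unequal, $T>k$. On this event, therefore,
$$\mathbf E(T^2|\mathscr G)\ge\sup_kk^2\,\mathbf P(R_0=k)=\infty .$$
So the exponential bound of [5] is infinite for every coupling.

The last example explains our reading of the mixing hypothesis.

**Example 3.3.** Take a centred stationary Gaussian sequence with covariances $\rho_k=(1+|k|)^{-1/2}$, which exists by Pólya's criterion. Let $(\xi_j)$ be its signs, and put
$$X_j=\sum_{k\ge0}3^{-k}\xi_{j-k}.$$
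Since $\rho_k\to0$, the Gaussian sequence is mixing in the sense of ergodic theory, and so is its bounded factor $X$.

We have $X_{j-1}=3(X_j-\operatorname{sign}X_j)$, so the future determines the past. Thus $Y=Z$ and $\tau=1$ for every coupling. On the other hand, $\mathbf E(\xi_0\xi_k)=\frac2\pi\arcsin\rho_k\ge\frac2\pi\rho_k>0$ for all $k$, whence
$$\mathbf{Var}(X_1+\dots+X_n)\ge\mathbf{Var}(\xi_1+\dots+\xi_n)\ge\frac2\pi\,n^{3/2}.$$
The Devroye inequality fails, so tail triviality cannot be replaced by this weaker notion of mixing.
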